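# On the Run-Time of Logarithmic Simulated Annealing: A Counterexample and a Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider simulated annealing with temperature $\Gamma/\ln(k+2)$ on a connected space of $N$ configurations with symmetric neighbourhoods of size at most $n$, uniform generation probabilities, an integer objective function and maximum escape depth $d\le\Gamma$. The main theorem of Albrecht and Wong states that, if convergence occurs within $n^{O(n)}$ steps, then $n^{O(\Gamma)}+\log^{O(1)}(1/\varepsilon)$ steps suffice to be in an optimum with probability $1-\varepsilon$. With constants independent of the space, this is false: we give spaces that satisfy all its assumptions and on which each of the two terms fails. We therefore prove corrected bounds instead, by a short elementary argument. For $\Gamma\ge d+1$, $(N/\varepsilon)^{O(\Gamma)}$ steps suffice, which is optimal in the worst case up to the constant in the exponent. For $\Gamma\ge\max\{1,2d\}$, an optimum is *visited* with probability $1-\varepsilon$ within $N^{O(\Gamma)}+\log^{O(1)}(2/\varepsilon)$ steps. The same argument gives an explicit, larger bound in the critical case $\Gamma=d$.

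## 1 Introduction

Simulated annealing, due to Kirkpatrick et al. [10] and Černý [4], is a local search that accepts a worse solution with a probability controlled by a temperature. At a fixed temperature it is a homogeneous Markov chain, and its speed can be estimated by the path and conductance methods for such chains [14].

A falling temperature makes the chain inhomogeneous. Hajek [8] showed that the schedule $\Gamma/\ln(k+2)$ leads to the optimum solutions exactly when $\Gamma$ is at least the maximum escape depth $d$. Finite-time estimates were obtained by Mitra et al. [11], Holley and Stroock [9], Catoni [3], and Nolte and Schrader [12]. In the other direction, Sasaki and Hajek [13] proved that annealing needs superpolynomial time for maximum matching; further lower bounds are given in [5].

Let $\delta(k)$ be the probability that the configuration after $k$ steps is not optimal. Albrecht and Wong [2, Theorem 2] state that, under a convergence proviso, $\delta(k)<\varepsilon$ as soon as $k>n^{O(\Gamma)}+\log^{O(1)}(3/\varepsilon)$, where $n$ bounds the size of the neighbourhoods.

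**This statement cannot be proved at full strength, because it is false** (Theorem 3). Two changes are needed. The number $N$ of configurations has to replace $n$. In addition, either the dependence on $1/\varepsilon$ has to be at least polynomial, or the conclusion has to be weakened, for instance from being in an optimum to having visited one. Theorem 2 proves both corrected versions for $\Gamma>d$, and also gives a bound for $\Gamma=d$. The power-law behaviour of $\delta(k)$ and the results of [13] already cast doubt on the bound of [2]. What our example adds is that it also satisfies the proviso.

The proof of Theorem 2 uses the Markov property and the Cauchy–Schwarz inequality, and no result from the literature. Its ingredients have clear precedents:

- Lemma 1 is the path estimate of Holley and Stroock [9], combined with the one-step variance identity used by Fill [7].
- Telescoping the changes of the equilibrium weights goes back to [11].
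- Descending through the levels of the objective function is in the spirit of [8].
- Chiang and Chow [6] studied exit problems for annealing through the backward equation.

The simplification here is to apply the quadratic estimate to the backward equation, one level at a time, with weights normalised at that level. The total cost of cooling is then a single telescoping sum, even when $\Gamma=d$.

## 2 Preliminaries

Let $\mathcal F$ be a set of $N\ge2$ configurations. Each $f$ has a neighbourhood $\mathcal N_f$ containing $f$, and $n:=\max_f|\mathcal N_f|$. The neighbourhood relation is symmetric and connected. The objective function $\mathcal Z$ is integer-valued, non-constant and shifted to have minimum $0$. We write $\mathcal F_{\min}$ for the set where $\mathcal Z=0$, and $L$ for the number of distinct positive values of $\mathcal Z$. Thus $1\le L<N$.

Fix $\Gamma>0$. As in [2], the step from $X_{k-1}$ to $X_k$ is made at temperature $\Gamma/\ln(k+1)$. With $x_k:=(k+1)^{-1/\Gamma}$ for $k\ge0$, its transition matrix is

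$$(1)\qquad P_k(f,g)=\frac{x_k^{\max\{\mathcal Z(g)-\mathcal Z(f),\,0\}}}{|\mathcal N_f|},\qquad g\in\mathcal N_f\setminus\{f\}.$$

The remaining probability is placed on $f$, so $P_k(f,f)\ge1/|\mathcal N_f|$. We put $\delta(k):=\Pr\{X_k\notin\mathcal F_{\min}\}$. Conditioning on $X_k=f$ means starting the chain in $f$ at time $k$.

**Definition 1** *The depth of $f\notin\mathcal F_{\min}$ is the least $h\ge0$ such that some path from $f$ to a configuration of smaller value has $\mathcal Z\le\mathcal Z(f)+h$ throughout. The largest depth is denoted by $d$.*

If distinct neighbours never have equal values, $d$ is the maximum depth of a strict local minimum, as in [2]. We recall the following result for orientation only.

**Theorem 1** [8] *We have $\delta(k)\to0$ for every initial distribution if and only if $\Gamma\ge d$.*

The statement under examination is the following.

**Claim** [2, Theorem 2] *Assume that $\Gamma\ge d$, that $N\le\exp(n^{O(1)})$, and that $|\mathcal Z(f)-\mathcal Z(g)|$ is the same for all pairs of distinct neighbours. If convergence is guaranteed for some $k_2\le n^{O(n)}$, then $\delta(k)<\varepsilon$ for every initial distribution and every $k>n^{O(\Gamma)}+\log^{O(1)}(3/\varepsilon)$.*

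The proof in [2] uses the proviso in the form $\delta(k_2)<\varepsilon/3$, and we read it that way. No space satisfies it for all $\varepsilon$ at once, by Lemma 5(a) below. We allow the implied constants to depend on $\Gamma$, but not on the individual space or on $\varepsilon$.

**Example** For $m\ge3$, let $\mathcal C_m$ consist of the cube $\{0,1\}^m$ and a path $p_1,\dots,p_5$, where $p_1$ is joined to the origin. The origin has value $0$, the cube vertices of odd weight have value $1$, and the other cube vertices have value $2$. The values of $p_1,\dots,p_5$ are $1,2,3,2,1$. The cube is a variant of the familiar "needle in a haystack".

Distinct neighbours differ in value by exactly $1$, and
$$n=m+2,\qquad N=2^m+5\le2^n,\qquad L=3,\qquad d=2,$$
the depth $2$ being attained at $p_5$. So $\mathcal C_m$ meets the three structural assumptions of the Claim for every $\Gamma\ge2$.

## 3 Convergence Analysis

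For an integer $z$, define the weights
$$w_k^z(f):=|\mathcal N_f|\,x_k^{\mathcal Z(f)-z},$$
and write $\langle w,u\rangle:=\sum_f w(f)u(f)$. From (1),

$$(2)\qquad w_k^z(f)\,P_k(f,g)\ \ge\ x_k^{\max\{\mathcal Z(f),\mathcal Z(g)\}-z}\qquad\text{for } g\in\mathcal N_f,$$

with equality when $g\ne f$. The right side is symmetric in $f$ and $g$, so detailed balance holds and $w_k^zP_k=w_k^z$.

Let $W_k^z$ be the total weight of the configurations with $\mathcal Z>z$. Since $\mathcal Z$ is integer-valued, $W_k^z\le nNx_k$. As $k$ grows, the weights above level $z$ decrease and those at level $z$ stay fixed. Hence every $u:\mathcal F\to[0,1]$ that vanishes where $\mathcal Z<z$ satisfies

$$(3)\qquad \langle w_{k-1}^z,u\rangle\ \le\ \langle w_k^z,u\rangle+W_{k-1}^z-W_k^z .$$

Concatenating the paths of Definition 1 and erasing loops, we can choose for each $f\notin\mathcal F_{\min}$ a self-avoiding path from $f$ to $\mathcal F_{\min}$ whose highest value is $\mathcal Z(f)+d_f$ with $d_f\le d$. Fix any such choice, let $\ell_f$ be the length of the path, and set

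$$(4)\qquad R_k:=2\sum_{f\notin\mathcal F_{\min}}|\mathcal N_f|\,\ell_f\,x_k^{-d_f},\qquad \Lambda(s,t):=\sum_{k=s+1}^{t}\frac1{R_k}.$$

Note that $2\le R_k\le 2N^3x_k^{-d}$.

**Lemma 1** *If $v:\mathcal F\to\mathbb R$ vanishes on $\mathcal F_{\min}$, then*
$$\langle w_k^z,(P_kv)^2\rangle\le(1-1/R_k)\,\langle w_k^z,v^2\rangle .$$

**Proof:** Changing $z$ multiplies both sides by the same factor, so take $z=0$ and omit the indices. Since $wP=w$,
$$D:=\langle w,v^2\rangle-\langle w,(Pv)^2\rangle=\sum_{g,g'}w(g)P(g,g')\,\bigl(v(g')-(Pv)(g)\bigr)^2 .$$
Let $f=f_0,\dots,f_\ell$ be the path chosen for $f$. Keep only the $2\ell$ distinct terms indexed by $(f_i,f_i)$ and $(f_i,f_{i+1})$ for $0\le i<\ell$. By (2), each has coefficient at least $x^{\mathcal Z(f)+d_f}$.

The $2\ell$ differences $v(f_i)-(Pv)(f_i)$ and $(Pv)(f_i)-v(f_{i+1})$ add up to $v(f)-v(f_\ell)=v(f)$. The Cauchy–Schwarz inequality therefore gives
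$$v(f)^2\le2\ell_f\,x^{-\mathcal Z(f)-d_f}D .$$
Multiplying by $w(f)$ and summing over $f\notin\mathcal F_{\min}$ yields $\langle w,v^2\rangle\le RD$. **q.e.d.**

The next lemma shows that a chain that has reached an optimum is likely to be in one at any given later time.

**Lemma 2** *If $g\in\mathcal F_{\min}$ and $s\le t$, then $\Pr\{X_t\notin\mathcal F_{\min}\mid X_s=g\}\le nNx_s$.*

**Proof:** Let $u_k(f):=\Pr\{X_t\notin\mathcal F_{\min}\mid X_k=f\}$, so that $u_{k-1}=P_ku_k$. By (3) with $z=0$ and the invariance of $w_k^0$,
$$\langle w_{k-1}^0,u_{k-1}\rangle\le\langle w_k^0,u_k\rangle+W_{k-1}^0-W_k^0 .$$
Sum over $s<k\le t$ and use $\langle w_t^0,u_t\rangle=W_t^0$. As $w_s^0(g)\ge1$, we get $u_s(g)\le\langle w_s^0,u_s\rangle\le W_s^0\le nNx_s$. **q.e.d.**

The same computation, applied to squares, shows that a non-optimal value is eventually improved.

**Lemma 3** *If $g\notin\mathcal F_{\min}$ and $s\le t$, then*
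$$\Pr\{\mathcal Z(X_k)\ge\mathcal Z(g)\text{ for all }s\le k\le t\mid X_s=g\}\ \le\ \sqrt{nN\bigl(x_s+e^{-\Lambda(s,t)}\bigr)} .$$

**Proof:** Put $z:=\mathcal Z(g)>0$ and
$$v_k(f):=\Pr\{\mathcal Z(X_j)\ge z\text{ for all }k\le j\le t\mid X_k=f\},\qquad E_k:=\langle w_k^z,v_k^2\rangle .$$
The function $v_k$ vanishes where $\mathcal Z<z$, and in particular on $\mathcal F_{\min}$. Moreover, $0\le v_{k-1}\le P_kv_k$. Applying (3) to $u=v_{k-1}^2$ and then Lemma 1 to $v_k$, we obtain
$$E_{k-1}\le(1-1/R_k)\,E_k+W_{k-1}^z-W_k^z .$$
The differences $W_{k-1}^z-W_k^z$ are non-negative, so iteration gives $E_s\le e^{-\Lambda(s,t)}E_t+W_s^z$. Finally, $E_t\le nN$, $W_s^z\le nNx_s$ and $v_s(g)^2\le E_s$. **q.e.d.**

At most $L$ improvements lead to an optimum. This gives the basic estimate.

**Lemma 4** *Let $0<\eta<1$ and let $r\ge1$ be an integer. Suppose that $x_s\le\eta$ and $\Lambda(s,t)\ge rL\ln(e/\eta)$. Then, for every initial distribution,*
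$$\Pr\{X_s,\dots,X_t\notin\mathcal F_{\min}\}\le(2L^2nN\eta)^{r/2}.$$
*If $r=2$, then also $\delta(t)\le3L^2nN\eta$.*

**Proof:** Let $t_0:=s$, and let $t_i$ be the least time with $\Lambda(t_{i-1},t_i)\ge\ln(1/\eta)$. Each term of $\Lambda$ is at most $1$, so $\Lambda(t_{i-1},t_i)\le\ln(e/\eta)$. Hence $t_1,\dots,t_{rL}$ exist and are at most $t$.

Let $\tau_0:=s$. If $\tau_{i-1}=\infty$ or $X_{\tau_{i-1}}$ is optimal, put $\tau_i:=\tau_{i-1}$. Otherwise, let $\tau_i$ be the first later time at which $\mathcal Z$ is below $\mathcal Z(X_{\tau_{i-1}})$. Condition on $\tau_{i-1}=j\le t_{i-1}$ and on $X_j$, and apply Lemma 3 to the interval $[j,t_i]$ when $X_j$ is not optimal. This shows
$$\Pr\{\tau_{i-1}\le t_{i-1},\ \tau_i>t_i\}\le\sqrt{2nN\eta}.$$
If none of these events occurs for $1\le i\le L$, then $\tau_L\le t_L$ and $X_{\tau_L}$ is optimal. So, whatever $X_s$ is, the chain avoids $\mathcal F_{\min}$ during $[t_0,t_L]$ with probability at most $L\sqrt{2nN\eta}$. The same holds for each of the $r$ intervals $[t_{iL},t_{(i+1)L}]$, $0\le i<r$. By the Markov property these bounds multiply, which proves the first assertion.

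For the second, condition on the first visit to $\mathcal F_{\min}$ in $[s,t]$, if there is one, and use Lemma 2. We get $\delta(t)\le2L^2nN\eta+nN\eta\le3L^2nN\eta$. **q.e.d.**

We can now prove the corrected theorem. It needs neither the proviso of the Claim, nor a bound on $N$, nor equal differences between neighbours.

**Theorem 2** *Consider the chain (1) with $\Gamma\ge d$ and any initial distribution. Let $0<\varepsilon<1$ and $B:=12N^5\log_2(2/\varepsilon)$.*

*(a) We have $\delta(k)<\varepsilon$ for all $k\ge3\,(3N^4/\varepsilon)^{\Gamma}e^{B}$.*

*(b) If $\Gamma>d$, then $\delta(k)<\varepsilon$ for all*
$$k\ \ge\ 2\,(3N^4/\varepsilon)^{\Gamma}+(4B)^{\Gamma/(\Gamma-d)} .$$

*(c) If $\Gamma>d$, then with probability at least $1-\varepsilon$ one of $X_0,\dots,X_k$ is optimal, for all*
$$k\ \ge\ 2\,(8N^4)^{\Gamma}+(4B)^{\Gamma/(\Gamma-d)} .$$

**Proof:** For (a) and (b), take $\eta:=\varepsilon/(3N^4)$ and $r:=2$. For (c), take $\eta:=1/(8N^4)$ and $r:=\lceil\log_2(1/\varepsilon)\rceil$. Since $n\le N$ and $L<N$, the conclusions of Lemma 4 with $t=k$ then give the assertions. It remains to check its hypotheses.

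We have $\ln(8eN^4)\le3N$ for $N\ge2$, so both choices satisfy $r\ln(e/\eta)\le6N\log_2(2/\varepsilon)$. In view of $R_j\le2N^3x_j^{-d}$, it suffices to find $s$ with

$$(5)\qquad s+1\ge\eta^{-\Gamma}\qquad\text{and}\qquad\sum_{j=s+1}^{k}(j+1)^{-d/\Gamma}\ge B .$$

In case (a), take $s:=\lceil\eta^{-\Gamma}\rceil-1$. Then $s+2\le3\eta^{-\Gamma}$, and the sum is at least $\ln\frac{k+2}{s+2}\ge B$.

In cases (b) and (c), take $s:=\lfloor k/2\rfloor$. Then $s+1\ge k/2\ge\eta^{-\Gamma}$, and the sum is at least $\frac k2(2k)^{-d/\Gamma}\ge\frac14k^{1-d/\Gamma}\ge B$. **q.e.d.**

For $\Gamma\ge d+1$ we have $\Gamma/(\Gamma-d)\le\Gamma$, so the bound in (b) is $(N/\varepsilon)^{O(\Gamma)}$. For $\Gamma\ge\max\{1,2d\}$ the exponent $\Gamma/(\Gamma-d)$ is at most $2$, so the bound in (c) is $N^{O(\Gamma)}+\log^{O(1)}(2/\varepsilon)$. If in addition $N=n^{O(1)}$, this is the bound of the Claim, now for the best configuration seen.

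We turn to the lower bounds, which show that the Claim itself fails.

**Lemma 5** *(a) If all pairs of distinct neighbours differ in value by the same $\omega$, then $\delta(k)\ge(k+1)^{-\omega/\Gamma}/n$ for all $k\ge1$ and all initial distributions.*

*(b) If $X_0$ is uniform and $H:=\max\mathcal Z$, then $1-\delta(k)\le n\,|\mathcal F_{\min}|\,(k+1)^{H/\Gamma}/N$ for all $k\ge0$.*

**Proof:** (a) In step $k$, a non-optimal configuration is kept with probability at least $1/n$. An optimal one has a neighbour of value $\omega>0$ and moves there with probability at least $x_k^\omega/n$.

(b) Let $\mathbf a(k)$ be the distribution of $X_k$. The weights $w_k^H$ are non-decreasing in $k$, and $\mathbf a(0)\le w_0^H/N$ componentwise. By induction,
$$\mathbf a(k)=\mathbf a(k-1)P_k\le w_{k-1}^HP_k/N\le w_k^HP_k/N=w_k^H/N .$$
Now sum over $\mathcal F_{\min}$. **q.e.d.**

**Theorem 3** *Fix $\Gamma\ge2$ and $C\ge1$. For all sufficiently large $m$, the space $\mathcal C_m$ has the following properties.*

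*(a) If $N^{-C-1}\le\varepsilon<1$, then $\delta(k)<\varepsilon/3$ for all $k\ge n^n$ and all initial distributions. Thus the proviso of the Claim holds.*

*(b) Let $\varepsilon=1/2$ and let $X_0$ be uniform. There is a $k>n^{C\Gamma}+\log^C(3/\varepsilon)$ such that the optimum is visited by time $k$ with probability at most $1/4$. In particular, $\delta(k)\ge3/4$.*

*(c) Let $\varepsilon=N^{-C-1}$. There is a $k>N^{C\Gamma}+\log^C(3/\varepsilon)$ such that $\delta(k)\ge\varepsilon$ for every initial distribution.*

*Hence the Claim is false, both for $\Gamma=d=2$ and for every fixed $\Gamma>2$. It remains false if only the conclusion is weakened to visiting an optimum, or if only $n^{O(\Gamma)}$ is enlarged to $N^{O(\Gamma)}$.*

**Proof:** (a) From a cube vertex, choose the path that turns its ones into zeros one at a time. It has $\ell_f\le m$ and $d_f\le1$. From $p_i$, follow the attached path to the origin; here $\ell_f\le5$, $d_f\le2$ and $|\mathcal N_f|\le3$. By (4),
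$$R_j\le 2n^2N\,x_j^{-1}+150\,x_j^{-2}.$$
Put $\eta:=\varepsilon/(100n^2N)$ and $s:=\lceil\eta^{-\Gamma}\rceil$. For $j\ge s$ we have $x_j\le\eta\le1/(n^2N)$. Since $\Gamma\ge2$, it follows that $R_j\le152\,x_j^{-2}\le152\,(j+1)$. Therefore
$$\Lambda(s,k)\ge\frac1{152}\ln\frac{k+2}{s+2}\ge6\ln(e/\eta)\qquad\text{whenever}\qquad k\ge(s+2)(e/\eta)^{912}.$$
For such $k$, Lemma 4 with $L=3$ and $r=2$ gives $\delta(k)\le27nN\eta<\varepsilon/3$. Now $1/\eta\le100n^2N^{C+2}$ and $N\le2^n$. So the threshold for $k$ is $2^{O(n)}$, with a constant depending only on $C$ and $\Gamma$, and it is below $n^n$ for large $m$.

(b) Take $k:=\lfloor(N/(4n))^{1/3}\rfloor-1$. This grows exponentially in $m$, so it eventually exceeds $n^{C\Gamma}+\log^C6$. By Lemma 5(b) with $H=3$, the probability of a visit by time $k$ is at most
$$\sum_{j=0}^k\bigl(1-\delta(j)\bigr)\le\frac nN\,(k+1)^{1+3/\Gamma}\le\frac nN\,(k+1)^3\le\frac14 .$$

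(c) Take $k:=\lfloor(N^{C+1}/n)^\Gamma\rfloor-1$. Lemma 5(a) with $\omega=1$ gives $\delta(k)\ge N^{-C-1}$. Also $k\ge N^{C\Gamma}(N/n)^\Gamma-2$, while $\log^C(3/\varepsilon)=O(m^C)$. So $k$ is as large as required when $m$ is large. **q.e.d.**

The example also locates the failure in [2]. Lemma 4 of that paper and the companion estimate stated after it are used to make $|\delta(k_2)-\delta(k_1)|$ negligible. On $\mathcal C_m$ with uniform start, take $k_1$ from part (b) and $k_2=n^n$. The asserted bound then tends to $0$ as $m$ grows, but the difference is at least $3/4-1/6$.

## 4 Concluding Remarks

For $\Gamma\ge d+1$, the bound $(N/\varepsilon)^{O(\Gamma)}$ of Theorem 2(b) has the right form in the worst case. On $\mathcal C_m$ with uniform start, Lemma 5 shows that $\delta(k)<\varepsilon\le1/2$ requires
$$k+1>\max\bigl\{(N/(2n))^{\Gamma/3},\ (n\varepsilon)^{-\Gamma}\bigr\}.$$
Once $N\ge4n^3$, the geometric mean of these two terms with weights $6/7$ and $1/7$ is at least $(N/\varepsilon)^{\Gamma/7}$. For the spaces considered here, Theorem 3(b) also excludes a general bound of the form $(n/\varepsilon)^{O(\Gamma)}$, the form announced in [1]. We make no statement about any further hypotheses of that paper.

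At $\Gamma=d$, exponential growth in $N$, as in Theorem 2(a), cannot be avoided in general. Take a path of $N=2m+2\ge4$ configurations with values $0,1,2,1,2,\dots,2,1$, and let $\Gamma=d=1$. Starting at the far end, the chain needs $m$ upward moves to reach the optimum. The expected number of upward moves in $k$ steps is at most $\sum_{j=1}^k x_j\le\ln(k+1)$. By Markov's inequality, $\delta(k)<1/2$ forces $k+1>e^{m/2}$.

Finally, Lemmas 1–4 use only that $x_k$ is a non-increasing sequence in $(0,1]$. Lemma 4 therefore shows that $\delta(k)\to0$ whenever such a sequence satisfies $x_k\to0$ and $\sum_kx_k^d=\infty$. For chains of the form (1), this is a short quantitative proof of the sufficiency half of Hajek's criterion [8].
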